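\documentclass[twocolumn,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\om}{\omega}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hil}{\mathcal{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Equilibrium fluctuation-response relations for the combined voltage and spike train of the quadratic integrate-and-fire neuron with white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The voltage of a passive membrane obeys the fluctuation-dissipation theorem. We ask whether the spike train alone can account for the violation of this theorem in a firing neuron. For the quadratic integrate-and-fire model with threshold and reset at infinity and white Gaussian noise, it does so exactly. At every mean input, noise intensity, and frequency, the violation equals $\pi^2$ times the spike-train power spectrum. The reason is that the combination $v+i\pi x$ of voltage (taken as a principal value at the spikes) and spike train has the time-reversal symmetry of an equilibrium variable. The symmetry also yields a closed fluctuation-response relation for the firing rate and a Jarzynski equality for smooth transient stimuli of any amplitude. In addition, the two susceptibilities are Hilbert transforms of each other with respect to the mean input, so that spike-train statistics determine the voltage spectrum. Finally, we prove a converse: any nonzero smooth change of the nonlinearity on a bounded voltage range destroys the voltage relation at all mean inputs except possibly one.
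\end{abstract}

\maketitle

\section{Introduction}
A firing neuron is far from equilibrium: its voltage passes through the same cycle again and again, always in the same direction. For a passive membrane with white noise of intensity $D$, the power spectrum $S_{vv}$ and the susceptibility $\chi_v$ of the voltage satisfy the fluctuation-dissipation theorem (FDT)
\begin{equation}
S_{vv}(\om)=\frac{2D}{\om}\Im\chi_v(\om).\label{eq:FDT}
\end{equation}
There is no reason for this to survive the onset of spiking. General replacements are known, but they use observables that have to be computed from the model, such as the local mean velocity \cite{SpeSei06,CheFal08} or an eigenfunction of the backward operator \cite{PerGut23}.

For integrate-and-fire (IF) neurons, Lindner \cite{Lin22} found fluctuation-response relations (FRRs) in terms of the voltage $v$ and the spike train $x$. Klett and Lindner \cite{KleLin25} added an FRR for the voltage and a response-response relation (RRR). For a drift $f(v)$, threshold $v_T$, reset $v_R$, and white noise, these are
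\begin{align}
2D\chi_v&=(v_T-v_R)S_{vx}+i\om S_{vv}-S_{vf},\\
(v_T-v_R)\chi_x&=1+i\om\chi_v+\chi_f .
\end{align}
For linear $f$ the relations close, and they give $S_{vv}$ in terms of spike-train statistics. For nonlinear $f$ they contain the unknowns $S_{vf}$ and $\chi_f$, and Table~I of \cite{KleLin25} has no entry for the voltage spectrum.

Here we ask whether there is a neuron whose violation of Eq.~\eqref{eq:FDT} is simply a multiple of its spike-train spectrum. We show that the quadratic IF (QIF) model, the normal form of type-I excitability \cite{ErmKop86}, is such a neuron. Its spectra and susceptibility are usually obtained numerically \cite{VilLin09}. Nevertheless it has exact closed relations of all three kinds considered in \cite{KleLin25}. The FRRs arise because $v+i\pi x$ obeys the time-reversal identity known from systems in thermal equilibrium \cite{BocKuz77,Jar97,Cro00}.

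Several ingredients are known. Montbri\'o, Paz\'o, and Roxin \cite{MonPaz15} describe QIF populations by a complex combination of firing rate and principal-value mean voltage. The flow of such models consists of M\"obius maps \cite{MarMir09}, with or without noise \cite{Ale26}. The QIF equation is the Riccati equation of a random Schr\"odinger operator \cite{FriLlo60,Hal65}. In that language our RRR is a frequency-dependent version of the Thouless formula \cite{Tho72}, and its finite-time form is essentially Krein's spectral shift formula \cite{Kre53}. The idea that analytic observables of a real process can behave like those of a complex equilibrium goes back to the complex Langevin method \cite{Par83}. To our knowledge, the symmetry of the spiking process, the resulting FRRs, and their converse are new.

In sec.~\ref{sec:model} we define the model and its statistics. Section~\ref{sec:QIF} contains the FRRs, the RRR, and the voltage spectrum. Other nonlinearities are treated in sec.~\ref{sec:other}, and sec.~\ref{sec:sum} gives a summary. The estimates needed near the spikes are proved in the appendix.

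\section{Model and measures}\label{sec:model}
The QIF model with mean input $\mu$ and stimulus $s$ is
\begin{equation}
\dot v=v^2+\mu+\eta(t)+s(t).\label{eq:QIF}
\end{equation}
When $v$ reaches $+\infty$, a spike time $t_i$ is recorded and $v$ returns from $-\infty$. The spike train is $x(t)=\sum_i\delta(t-t_i)$. Unless stated otherwise, $\eta$ is white Gaussian noise with $\mean{\eta(t)\eta(t')}=2D\delta(t-t')$ and $D>0$. Stochastic integrals are of It\^o type.

Let $Y$ be an antiderivative of $\eta+s$. Then $v=-\dot q/q=Y+p/q$, where
\begin{equation}
\dot q=-Yq-p,\qquad \dot p=(Y^2+\mu)q+Yp.\label{eq:lin}
\end{equation}
This defines the model for every locally bounded measurable $Y$. The spikes are the zeros of $q$, which are simple. The system \eqref{eq:lin} is real and traceless. Hence the map from initial to final voltage is a M\"obius map that preserves the upper half-plane.

Near a spike $v\simeq-1/(t-t_i)$. We take time integrals of $v$ as principal values, omitting a shrinking symmetric window around each spike. Equivalently, $v$ is the distributional derivative of $-\ln|q|$. The central variable of this paper is
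\begin{equation}
W(t)=v(t)+i\pi x(t).
\end{equation}
For a process $y$ we write $y[j]=\int\dd t\,j(t)y(t)$. Here $j$ is a test function, i.e. smooth with compact support.

We will use three facts, which are proved in appendix~\ref{app:est}.

\emph{(E1) Pathwise bounds.} Let $J=[t_1,t_2]$ contain the support of $j$. Choose $Y(t_1)=0$ and set $\Lambda=1+\sup_J|Y|+|\mu|^{1/2}$. For every input and every initial voltage,
\begin{equation}
\int_J\dd t\,|v|^{1/2}+\big|W[j]\big|+\int_J\dd t\,\Im W\le C\Lambda,\label{eq:E1}
\end{equation}
where $C$ depends only on $J$ and $j$. For white Gaussian noise, $W[j]$ therefore has all exponential moments.

\emph{(E2) Bounded approximation.} For $0<\delta\le1$ let
\begin{equation}
g_\delta(v)=\frac{v}{1-i\delta v},\qquad g_\delta'(v)=\frac1{(1-i\delta v)^2},
\end{equation}
and write $g_\delta[j]=\int\dd t\,j\,g_\delta(v)$. For the spontaneous activity, as $\delta\to0$,
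\begin{equation}
g_\delta[j]\to W[j],\qquad \int\dd t\,j\,g_\delta'(v)\,\eta\to\eta[j]\label{eq:E2}
\end{equation}
in mean square. Every exponential moment of the moduli of these variables is bounded uniformly in $\delta$.

\emph{(E3) Mixing.} Without stimulus, the law of $v(t)$ converges exponentially in total variation to the stationary law. The convergence is uniform in the initial voltage and locally uniform in $\mu$.

For the stationary spontaneous activity we define
\begin{align}
C_{yz}(\tau)&=\mean{y(t+\tau)z(t)}-\mean{y}\mean{z},\\
S_{yz}(\om)&=\int\dd\tau\,e^{i\om\tau}C_{yz}(\tau).
\end{align}
The correlation functions are distributions in $\tau$. By (E1) and (E3) they decay exponentially after smoothing with test functions, so the spectra are smooth functions.

Averages in the presence of a transient stimulus, for a neuron that was stationary before its onset, follow from the Cameron--Martin formula
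\begin{equation}
\mean{\,\cdot\,}_s=\Big\langle\,\cdot\;\exp\Big(\frac{\eta[s]}{2D}-\frac1{4D}\int\dd t\,s^2\Big)\Big\rangle.\label{eq:CM}
\end{equation}
Its first order gives the causal response functions $K_y=C_{y\eta}/(2D)$ and the susceptibilities $\chi_y=S_{y\eta}/(2D)$, which is the Furutsu--Novikov theorem.

\section{Quadratic integrate-and-fire model with white noise}\label{sec:QIF}

\subsection{Fluctuation-response relations}\label{sec:FRR}
For every $\mu$, every $D>0$, and every $\om\ne0$,
\begin{align}
S_{vv}(\om)-\frac{2D}{\om}\Im\chi_v(\om)&=\pi^2S_{xx}(\om),\label{eq:vFRR}\\
\frac{D}{\om}\Im\chi_x(\om)&=\Re S_{xv}(\om).\label{eq:xFRR}
\end{align}
Thus the voltage fluctuates at least as much as the FDT predicts, and the excess is set by the spike train alone. In the time domain, for $\tau>0$,
\begin{align}
DK_v(\tau)&=-\frac{\dd}{\dd\tau}\big[C_{vv}(\tau)-\pi^2C_{xx}(\tau)\big],\label{eq:Kv}\\
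DK_x(\tau)&=-\frac{\dd}{\dd\tau}\big[C_{xv}(\tau)+C_{vx}(\tau)\big].\label{eq:Kx}
\end{align}

These relations are the lowest order of a symmetry that holds at any stimulus amplitude. For a real test function $s$ and a complex test function $j$, let $Z[s,j]=\mean{e^{W[j]}}_s$. Denote time reversal by $\check s(t)=s(-t)$. Then
\begin{equation}
Z[s,\,j+\dot s/D]=Z[\check s,\check\jmath\,].\label{eq:sym}
\end{equation}
An equilibrium system at temperature $D$, perturbed by the energy $-s(t)W$, satisfies the same identity. For $j=0$ it becomes the Jarzynski equality
\begin{equation}
\Big\langle\exp\Big(\frac1D\int\dd t\,\dot s\,v+\frac{i\pi}{D}\sum_i\dot s(t_i)\Big)\Big\rangle_s=1.\label{eq:jar}
\end{equation}
We derive these results in three steps.

\subsubsection{Detailed balance for analytic observables}
In the variable $\theta=2\arctan v$, the spontaneous activity is a diffusion on a circle with smooth coefficients. Its generator is
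\begin{equation}
L=D\partial_v^2+f(v)\partial_v,\qquad f(v)=v^2+\mu .
\end{equation}
The semigroup $T_tg(v_0)=\mean{g(v(t))\,|\,v(0)=v_0}$ preserves smooth functions on the circle \cite{Kun90}. The stationary density $P_0$ decays like $v^{-2}$ and carries the current $fP_0-DP_0'=r_0$, where $r_0>0$ is the firing rate.

If $g$ and $h$ are smooth on the circle, their derivatives are $O(v^{-2})$. Integration by parts then gives
\begin{align}
\mean{h\,Lg}&=-D\mean{h'g'}+r_0\,\Omega(h,g),\label{eq:ibp}\\
\Omega(h,g)&=\int_{-\infty}^{\infty}\dd v\,h\,g'=\oint h\,\dd g .
\end{align}
The antisymmetric form $\Omega$ is the only obstacle to detailed balance.

Let $\A$ consist of the smooth functions on the circle that extend continuously to bounded analytic functions of $v$ in the upper half-plane. This class has three properties.
\begin{enumerate}
\item It is closed under multiplication.
\item The form $\Omega$ vanishes on it. Indeed, $e^{i\theta}=(1+iv)/(1-iv)$ maps the upper half-plane to the unit disk. Functions in $\A$ therefore contain only modes $e^{in\theta}$ with $n\ge0$, and $h\,\partial_\theta g$ has no constant mode.
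\item It is invariant under $T_t$, because $T_tg$ is an average of compositions of $g$ with M\"obius maps of the upper half-plane.
\end{enumerate}
By Eq.~\eqref{eq:ibp}, $\mean{h\,Lg}=\mean{g\,Lh}$ on $\A$. So $\mean{(T_uh)(T_{t-u}g)}$ does not depend on $u$, and
\begin{equation}
\mean{h\,T_tg}=\mean{g\,T_th},\qquad g,h\in\A.\label{eq:DB}
\end{equation}
A moment at ordered times has the form $\mean{g_1T_{t_2-t_1}(g_2T_{t_3-t_2}(\cdots g_n))}$. Applying Eq.~\eqref{eq:DB} to each semigroup in turn gives
\begin{equation}
\Big\langle\prod_k g_k(v(t_k))\Big\rangle=\Big\langle\prod_k g_k(v(-t_k))\Big\rangle\label{eq:rev}
\end{equation}
for all $g_k\in\A$. Only moments that mix these observables with their complex conjugates can reveal the direction of time.

\subsubsection{Including the stimulus}
The functions $g_\delta$ and $Lg_\delta$ are rational and bounded at infinity, and their only pole is $-i/\delta$. Both belong to $\A$. Consider the following functional of the \emph{unstimulated} process:
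\begin{equation}
X_\delta[s,j]=g_\delta\Big[j-\frac{\dot s}{2D}\Big]-\frac{(Lg_\delta)[s]}{2D}.
\end{equation}
It\^o's formula gives $\int\dd t\,s\,g_\delta'\,\eta=-g_\delta[\dot s]-(Lg_\delta)[s]$, so that
\begin{equation}
X_\delta[s,j]=g_\delta[j]+\frac1{2D}\int\dd t\,s\,g_\delta'(v)\,\eta .
\end{equation}
By (E2) and Eq.~\eqref{eq:CM},
\begin{equation}
\lim_{\delta\to0}\big\langle e^{X_\delta[s,j]}\big\rangle=Z[s,j]\,\exp\Big(\frac1{4D}\int\dd t\,s^2\Big).\label{eq:lim}
\end{equation}

In $X_\delta[s,j+\dot s/D]$ the two test functions are $j+\dot s/(2D)$ and $s$. Time reversal turns them into $\check\jmath-\partial_t\check s/(2D)$ and $\check s$, which are the test functions of $X_\delta[\check s,\check\jmath\,]$. At fixed $\delta$ the functional is bounded. We can therefore expand its exponential and apply Eq.~\eqref{eq:rev} term by term:
\begin{equation}
\big\langle e^{X_\delta[s,\,j+\dot s/D]}\big\rangle=\big\langle e^{X_\delta[\check s,\check\jmath\,]}\big\rangle .
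\end{equation}
With Eq.~\eqref{eq:lim}, the limit $\delta\to0$ proves Eq.~\eqref{eq:sym}.

\subsubsection{Linear response}
Let $K_W=K_v+i\pi K_x$. The correlation function of $W$, taken without complex conjugation, is
\begin{equation}
C_{WW}=C_{vv}-\pi^2C_{xx}+i\pi(C_{xv}+C_{vx}).
\end{equation}
By (E1) and Eq.~\eqref{eq:CM}, $Z$ is analytic in the amplitudes of $s$ and $j$. We take the logarithm of Eq.~\eqref{eq:sym} and collect the terms bilinear in $j$ and $s$:
\begin{multline}
\iint\dd t\,\dd t'\,j(t)\Big[K_W(t-t')s(t')+\frac{C_{WW}(t-t')}{D}\dot s(t')\Big]\\
=\iint\dd t\,\dd t'\,j(t)K_W(t'-t)s(t').
\end{multline}
Since $j$ and $s$ are arbitrary,
\begin{equation}
\dot C_{WW}(\tau)=-D\big[K_W(\tau)-K_W(-\tau)\big]\label{eq:WFDT}
\end{equation}
as distributions on the whole real line. For $\tau>0$ the real and imaginary parts are Eqs.~\eqref{eq:Kv} and \eqref{eq:Kx}. The Fourier transforms of the two parts are Eqs.~\eqref{eq:vFRR} and \eqref{eq:xFRR}. This completes the derivation.

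As a check, which is not part of the proof, take weak noise, $\mu>0$, and $\om\to0$. Averaging over the deterministic cycle gives $S_{vv}\simeq D/(4\mu)$ and $\pi^2S_{xx}\simeq3D/(4\mu)$. The noiseless susceptibility $\chi_v=i\om/(\om^2-4\mu)$ gives $2D\Im\chi_v/\om\simeq-D/(2\mu)$, in agreement with Eq.~\eqref{eq:vFRR}.

\subsection{Response-response relation for voltage and spike train}\label{sec:RRR}
The RRR of the QIF model connects different mean inputs. Fix a real test function $\rho$ that equals one near the origin, and define the Hilbert transform
\begin{equation}
(\Hil F)(\mu)=\lim_{R\to\infty}\mathrm{p.v.}\!\int\dd\mu'\,\rho\Big(\frac{\mu'-\mu}{R}\Big)\frac{F(\mu')}{\mu'-\mu}.
\end{equation}
For white Gaussian noise of fixed intensity and all real $\om$ and $\mu$,
\begin{equation}
\chi_v(\om)=\Hil\chi_x(\om),\qquad \chi_x(\om)=-\pi^{-2}\,\Hil\chi_v(\om).\label{eq:RRR}
\end{equation}

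A finite-time version holds for much more general noise, including colored noise and shot noise. We only need the supremum of $|\int_{t_1}^t\eta|$ over each bounded interval to have finite mean. Start the neuron at time $t_0$ from a fixed finite voltage, with the same noise statistics for all $\mu$. Let $\Delta v$ and $\Delta x$ be the changes in $\mean{v}$ and $\mean{x}$ caused by a bounded stimulus of any amplitude. Then
\begin{equation}
\Delta v[j]=\Hil\,\Delta x[j]\label{eq:RRRt}
\end{equation}
for every real test function $j$ supported in $t>t_0$.

Both results rest on a dispersion formula proved in appendix~\ref{app:disp}. Suppose that $F$ is analytic for $\Im z>0$, continuous for $\Im z\ge0$, and obeys
\begin{equation}
|F(z)|\le C\,\frac{1+|z|^{1/2}}{\Im z}.\label{eq:growth}
\end{equation}
Then $\Hil F$ exists and equals $i\pi F$ at every real $\mu$.

\subsubsection{Finite times and general noise}
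Replace $\mu$ in Eq.~\eqref{eq:lin} by $z$ with $\Im z>0$. Then $\frac{\dd}{\dd t}\Im(p\bar q)=\Im z\,|q|^2$. So $q$ has no zeros, and
\begin{equation}
|q(t)|^2\Im v(t;z)=\Im z\int_{t_0}^t\dd u\,|q(u)|^2.\label{eq:herg}
\end{equation}
For such $z$ we set $W=v(t;z)$, which is analytic in $z$. Appendix~\ref{app:est} shows that (E1) remains true with $|z|$ in place of $|\mu|$. It also shows that $W[j]$ is continuous up to the real axis, where it equals $v[j]+i\pi x[j]$.

For the stimulus $\varepsilon s$, linearizing Eq.~\eqref{eq:QIF} gives
\begin{equation}
\partial_\varepsilon v(t;z)=\int_{t_0}^t\dd u\,s(u)\frac{q(u)^2}{q(t)^2}.
\end{equation}
By Eq.~\eqref{eq:herg}, its modulus is at most $\sup|s|\,\Im v/\Im z$. With (E1),
\begin{equation}
\big|\partial_\varepsilon W[j]\big|\le C\sup|s|\,\frac{\Lambda}{\Im z},\label{eq:der}
\end{equation}
and $C$ does not depend on $t_0$.

Now let $F(z)=\mean{W[j]}_s-\mean{W[j]}_0$. By (E1) and dominated convergence, $F$ is analytic and continuous up to the axis. Integrating Eq.~\eqref{eq:der} over $0\le\varepsilon\le1$ and averaging gives Eq.~\eqref{eq:growth}. The imaginary part of $\Hil F=i\pi F$ is Eq.~\eqref{eq:RRRt}.

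\subsubsection{Stationary limit for white noise}
Take $s=\cos\om t$ or $s=\sin\om t$, and let $J=[t_1,t_2]$ contain the support of $j$. The linear response of a neuron started at $t_0<t_1$ is
\begin{equation}
F_{t_0}(z)=\partial_\varepsilon\mean{W[j]}_{\varepsilon s}\Big|_{\varepsilon=0}
=\frac1{2D}\Big\langle W[j]\int_{t_0}^{t_2}\dd t\,s\,\eta\Big\rangle .
\end{equation}
By the first form and Eq.~\eqref{eq:der}, $F_{t_0}$ obeys Eq.~\eqref{eq:growth} uniformly in $t_0$. By the second form, it is analytic and continuous up to the axis.

For real $z=\mu$, split the noise integral into intervals of unit length. By (E1), (E3), and the Markov property, an interval at distance $n$ before $J$ contributes $O(e^{-cn})$, uniformly in $t_0$. Each fixed contribution tends to its stationary value as $t_0\to-\infty$. Hence $F_{t_0}(\mu)$ converges to the stationary linear response, locally uniformly in $\mu$.

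This convergence extends into the half-plane. On the arc $|z|=A$ we have $|z^2-A^2|=2A\Im z$. So $(z^2-A^2)F_{t_0}$ is uniformly bounded on the arc, and it converges uniformly on $[-A,A]$. The two-constants theorem \cite{Ran95} bounds an analytic function by $m^\alpha M^{1-\alpha}$, where $m$ and $M$ are its bounds on diameter and arc and $\alpha$ is the harmonic measure of the diameter. Applied to differences, it gives uniform convergence on the closed half-disk of radius $A/2$.

The limit therefore satisfies $\Hil F=i\pi F$. We separate real and imaginary parts and combine the two stimuli into $e^{-i\om t}$. This gives Eq.~\eqref{eq:RRR} multiplied by $\int\dd t\,j\,e^{-i\om t}$, a factor that can be chosen nonzero.

\subsection{Power spectrum of the membrane voltage}
Inserting Eq.~\eqref{eq:RRR} into Eq.~\eqref{eq:vFRR}, we obtain for white Gaussian noise
\begin{equation}
S_{vv}(\om)=\pi^2S_{xx}(\om)+\frac{2D}{\om}\,\Hil\Im\chi_x(\om).\label{eq:Svv}
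\end{equation}
Apart from $D$, the right side contains only spike-train statistics. This is the counterpart of the formula of \cite{KleLin25} for the leaky model. Unlike that formula, it requires $\chi_x$ as a function of the mean input.

\section{Models with other nonlinearities}\label{sec:other}
In a firing model with finite voltage variance, such as the leaky model, the violation of the FDT cannot be a nonzero multiple of $S_{xx}$. There $S_{vv}$ is integrable. Since $2D|\chi_v|^2\le S_{vv}$, the term $\Im\chi_v/\om$ is integrable at high frequencies as well, whereas $S_{xx}$ is not.

One might then suspect that Eq.~\eqref{eq:vFRR} merely reflects the shape of the spike. To test this, we keep that shape and change the subthreshold dynamics:
\begin{equation}
f(v)=v^2+\mu+b(v),\label{eq:def}
\end{equation}
where $b$ is smooth, has compact support, and is not identically zero. We show that Eq.~\eqref{eq:vFRR} can hold at all frequencies only if $\int\dd v\,b=0$ and
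\begin{equation}
\mu=\frac{\int\dd v\,\big[8v^2b+2b^2-(v^2+b)\,b'^2\big]}{\int\dd v\,b'^2}.\label{eq:mustar}
\end{equation}
This value does not depend on $D$. Within this family, validity of the voltage FRR at two mean inputs thus characterizes the QIF model. We do not know whether the relation can actually hold at the exceptional value.

\subsection{Exact expression for the violation}
From now on $L$ and $T_t$ refer to the drift \eqref{eq:def}. Facts (E1)--(E3) and Eq.~\eqref{eq:ibp} still hold. For $\tau>0$ define
\begin{equation}
U(\tau)=\dot C_{WW}(\tau)+DK_W(\tau).
\end{equation}
If Eq.~\eqref{eq:vFRR} holds at all frequencies, causality implies $\Re U=0$.

For $g=g_\delta$, Eq.~\eqref{eq:ibp} gives
\begin{equation}
\frac{\dd}{\dd\tau}\mean{g\,T_\tau g}+D\mean{g'(T_\tau g)'}=r_0\,\Omega(g,T_\tau g).\label{eq:Udelta}
\end{equation}
In the It\^o representation of $g(v(t))$, the noise at time $t'<t$ has the coefficient $(T_{t-t'}g)'(v(t'))$. Hence $2D\mean{g'(T_\tau g)'}$ is the correlation function of $g(v)$ with $g'(v)\eta$ at lag $\tau>0$. By (E2), the left side of Eq.~\eqref{eq:Udelta} tends to $U$ after smoothing with test functions in both time arguments.

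To evaluate the right side, let $Q_t$ be the semigroup of the mirrored QIF generator
\begin{equation}
L_-=D\partial_v^2-(v^2+\mu)\partial_v .
\end{equation}
Its flow also consists of M\"obius maps of the upper half-plane, so $\Omega(Q_\tau g,g)=0$. For smooth $h$ and $k$ on the circle, integration by parts gives
\begin{equation}
\Omega(h,Lk)-\Omega(L_-h,k)=-\int\dd v\,b\,h'k' .
\end{equation}
Integrating the derivative of $\Omega(Q_{\tau-u}g,T_ug)$ over $0\le u\le\tau$, we find
\begin{equation}
\Omega(g,T_\tau g)=-\int_0^\tau\!\dd u\!\int\!\dd v\;b\,(Q_{\tau-u}g)'\,(T_ug)'.\label{eq:duh}
\end{equation}

\subsection{Short-time expansion}
Equation~\eqref{eq:duh} involves only the support of $b$. There, all derivatives of $T_tg_\delta$ and $Q_tg_\delta$ are bounded uniformly in $\delta$ and $0\le t\le1$ (appendix~\ref{app:est}). Along a subsequence $\delta\to0$, both converge to smooth solutions of their backward equations with initial value $v$. The time derivatives of these limits at $t=0$ are $L^nv$ and $L_-^nv$. So $U$ is smooth up to $\tau=0$, with Taylor series
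\begin{equation}
U(\tau)\sim-r_0\sum_{m,n\ge0}\frac{\tau^{m+n+1}}{(m+n+1)!}\int\dd v\,b\,(L_-^mv)'(L^nv)'.
\end{equation}
The factors needed up to third order are
\begin{align}
(L_-v)'&=-2v,&(L_-^2v)'&=6v^2+2\mu,\notag\\
(Lv)'&=2v+b',&(L^2v)'&=(Df''+ff')'.
\end{align}
The term of order $\tau^2$ vanishes because $\int bb'=0$. At order $\tau^3$ we use $\int b'f''=0$ and
\begin{equation}
\int\dd v\,b'ff'=\int\dd v\,\big[fb'^2-(6v^2+2\mu)b-b^2\big].
\end{equation}
The result is
\begin{multline}
U(\tau)=-r_0\tau\int\dd v\,b\\
-\frac{r_0\tau^3}{6}\int\dd v\,\big[(8v^2+4\mu)b+2b^2-fb'^2\big]+O(\tau^4).
\end{multline}
Both coefficients are real and must vanish if $\Re U=0$. The first gives $\int\dd v\,b=0$. The second then gives Eq.~\eqref{eq:mustar}, since $\int\dd v\,b'^2>0$.

\section{Summary and Conclusions}\label{sec:sum}
The white-noise-driven QIF neuron carries a stationary probability current, but observables analytic in the upper half of the voltage plane cannot detect it. The variable $v+i\pi x$ is a limit of such observables and obeys the equilibrium relations. Table~\ref{tab} lists the results.

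\begin{table}[ht]
\begin{tabular}{|l|c|l|}
\hline
relation & Eq. & noise\\
\hline
voltage FRR & \eqref{eq:vFRR} & white Gaussian\\
spike-train FRR & \eqref{eq:xFRR} & white Gaussian\\
nonlinear FRRs & \eqref{eq:sym}, \eqref{eq:jar} & white Gaussian\\
RRR, stationary & \eqref{eq:RRR} & white Gaussian\\
RRR, finite time & \eqref{eq:RRRt} & general (sec.~\ref{sec:RRR})\\
voltage spectrum & \eqref{eq:Svv} & white Gaussian\\
\hline
\end{tabular}
\caption{\textbf{Relations for the QIF model} with threshold and reset at infinity.}\label{tab}
\end{table}

The FRRs involve only $D$ and the statistics of $v$ and $x$. They give the response functions from spontaneous activity without an estimate of the mean input. By sec.~\ref{sec:other}, the voltage FRR also tests the subthreshold nonlinearity. In the Schr\"odinger picture, $S_{vv}(0)$ and $S_{xx}(0)$ are the long-distance variance rates of the logarithm of the wave function and of its number of nodes. Equation~\eqref{eq:vFRR} relates these two quantities for a white-noise potential.

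Our voltage includes the diverging upstroke and reset of the model. An application to recordings would need an estimate of the corrections due to a finite spike height, which we have not derived. We have also not extended the FRRs to colored noise or adaptation, because Eq.~\eqref{eq:ibp} relies on a one-dimensional diffusion.

\appendix
\section{Estimates near the spikes}\label{app:est}

\emph{Proof of (E1).} We allow a mean input $z$ with $\Im z\ge0$ and set $\zeta=1-i(v-Y)/\Lambda$. Since $\Im v\ge0$, we have $\Re\zeta\ge1$. Between spikes,
\begin{equation}
\dot\zeta=i\Lambda\Big[\Big(\zeta-1-\frac{iY}{\Lambda}\Big)^2-\frac{z}{\Lambda^2}\Big]=i\Lambda\,\zeta\,(\zeta+\beta).\label{eq:zeta}
\end{equation}
The last equality defines $\beta$, and $|\beta|\le6$. It follows that
\begin{equation}
\zeta^{1/2}=\frac{2i}{\Lambda}\frac{\dd}{\dd t}\zeta^{-1/2}-\beta\,\zeta^{-1/2}.
\end{equation}
The function $\zeta^{-1/2}$ has modulus at most one. It tends to zero on both sides of a spike, so it is continuous. Using $\Re\zeta^{1/2}\ge|\zeta|^{1/2}/\sqrt2$, we get
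\begin{equation}
\int_J\dd t\,|\zeta|^{1/2}\le\sqrt2\,(4+6|J|).\label{eq:sqrt}
\end{equation}
Since $|v|\le3\Lambda|\zeta|$, this bounds the first term of Eq.~\eqref{eq:E1}.

At a spike, $\ln|\zeta|+\ln|q|$ is continuous and $\arg\zeta$ jumps by $\pi$. Equation~\eqref{eq:zeta} therefore gives the distributional identity
\begin{equation}
W=\frac{\dd}{\dd t}\ln\zeta+Y-i\Lambda(1+\beta),\label{eq:Wdec}
\end{equation}
for real and complex $z$ alike. The other two bounds follow from Eq.~\eqref{eq:sqrt} and $|\arg\zeta|\le\pi/2$.

As $z$ approaches a real $\mu$, both $\zeta$ and $\beta$ converge at all times other than the spike times. By Eq.~\eqref{eq:sqrt}, $\ln\zeta$ is uniformly integrable. Equation~\eqref{eq:Wdec} then shows that $W[j]$ is continuous up to the real axis. For the model \eqref{eq:def} we count $b(v(t))$ as part of the input, which increases $\Lambda$ by at most $|J|\sup|b|$.

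\emph{Proof of (E2).} Let $G_\delta(v)=\ln(1-i\delta v)$, so that $v^2G_\delta'=v-g_\delta$. The process $q(1-i\delta v)=q+i\delta\dot q$ never vanishes. It\^o's formula for its logarithm gives
\begin{equation}
W-g_\delta(v)=\frac{\dd}{\dd t}G_\delta(v)-(\mu+b+\eta)\,G_\delta'-D\,G_\delta'' ,\label{eq:Gdec}
\end{equation}
with $b=0$ for the QIF model. We have $|G_\delta'|\le\delta$, $|G_\delta''|\le\delta^2$, and $|G_\delta|\le C(1+|v|^{1/2})$. Moreover $G_\delta\to0$ pointwise.

Test Eq.~\eqref{eq:Gdec} with $j$. By (E1), the first term on the right tends to zero and is bounded by $C\Lambda$, which has Gaussian tails. The rest consists of a term $O(\delta)$ and an It\^o integral with integrand $O(\delta)$. This proves the first limit in Eq.~\eqref{eq:E2} and its moment bound. The second follows from $|g_\delta'|\le1$ and $g_\delta'\to1$.

\emph{Proof of (E3).} The noise is nondegenerate at finite voltages, and the point at infinity is left immediately. So the probability of $v(1)\in(-1,1)$ is positive for every initial point. It is lower semicontinuous in that point and in $\mu$, and hence bounded below on compact sets. From $(-1,1)$, the transition density over one more time unit is bounded below on $(-1,1)$. This is Doeblin's condition, with a constant that is locally uniform in $\mu$.

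\emph{Derivative bounds used in sec.~\ref{sec:other}.} Define
\begin{equation}
I_\delta(t,v)=\int_0^t\dd u\,(t-u)\,T_ug_\delta(v).
\end{equation}
Integrate Eqs.~\eqref{eq:Wdec} and \eqref{eq:Gdec} against $t-u$ over $[0,t]$. The only boundary terms arise at $u=0$, and they are bounded for initial voltages in a compact set. Taking averages shows that $I_\delta$ is bounded on compact sets of $(t,v)$, uniformly in $\delta$. It solves
\begin{equation}
\partial_tI_\delta=LI_\delta+t\,g_\delta,\qquad I_\delta(0,v)=0 .
\end{equation}
For a nondegenerate parabolic equation with smooth coefficients, the local Schauder estimates \cite{LadSol68} bound every derivative on a smaller voltage interval, up to the initial time. The bound involves only the supremum of the solution and local norms of the source and the initial value. These are uniform in $\delta$ here. Since $T_tg_\delta=\partial_t^2I_\delta$, the claim follows for $T_t$. The claim for $Q_t$ follows from the case $b=0$ by the reflection $v\to-v$, because $g_\delta(-v)=-\overline{g_\delta(v)}$.

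\section{The dispersion formula}\label{app:disp}
Extend the cutoff to the half-plane $y\ge0$ by
\begin{equation}
\tilde\rho(u+iy)=\big[\rho(u)+iy\rho'(u)\big]\rho(y).
\end{equation}
The derivative $\bar\partial\tilde\rho=\frac12(\partial_u+i\partial_y)\tilde\rho$ has compact support, vanishes near the origin, and is $O(y)$. Apply Green's theorem on the half-plane with a small half-disk around the origin removed. As the half-disk shrinks, continuity of $F$ gives
\begin{multline}
\mathrm{p.v.}\!\int\frac{\dd u}{u}\,\rho(u)F(\mu+Ru)-i\pi F(\mu)\\
=2i\iint_{y>0}\dd u\,\dd y\,\frac{F(\mu+R(u+iy))}{u+iy}\,\bar\partial\tilde\rho .
\end{multline}
In particular, the principal value exists. On the support of $\bar\partial\tilde\rho$, Eq.~\eqref{eq:growth} bounds $|F|$ by $C'R^{-1/2}/y$ for $R\ge1$. The right side is thus $O(R^{-1/2})$, which proves $\Hil F=i\pi F$.

\end{document}
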